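# Learning under Target Shift with Gaussian Kernels: Exact Rates and a Logarithmic Barrier for Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Guo (2026) analysed spectral algorithms that estimate the density ratio $\eta$ under continuous target shift. They left open the $L^2$ rates, their optimality, and what is possible without their source condition. We answer these questions for their estimator when the input is the output plus bounded independent noise and both kernels are Gaussian.

Let $\sigma$ be the output bandwidth, and let $\varrho>1$ be the order of $\eta(y)e^{y^2/2\sigma^2}$ as an entire function. For every filter, the best $L^2$ rate exponent is exactly $1/(2+\varrho)$. It is therefore $1/4$ for every exponential tilt, and even when there is no shift. It is zero unless $\eta$ is entire of finite order. For ratios of finite smoothness the error decays only logarithmically, even with oracle tuning. These rates are not optimal: with a Laplace input kernel, the same algorithm attains the exponent $1/2$ for every finite $\varrho$. The loss is caused by a complex zero of the characteristic function of the noise.

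**Keywords:** Learning theory, density ratio estimation, target shift, Gaussian kernel, spectral algorithm, lower bound

## 1 Introduction

A predictor is often trained on one population and applied to another. Under *target shift*, the populations differ in the law of the output, while the mechanism that produces inputs from outputs is shared. Importance weighting corrects such a shift once the ratio $\eta$ of the two output densities is known. Without test labels, $\eta$ can be estimated by matching the kernel mean of the reweighted training inputs to that of the test inputs (Zhang et al., 2013).

Liu and Guo (2026) regularize this matching equation with a general spectral filter. Under a source condition with exponent $\iota$, they prove the rate $n^{-\iota/(2\iota+2)}$ in the norm of a reproducing kernel Hilbert space (RKHS). Their bound uses nothing about the spectrum of the problem. One might therefore expect a large improvement for a simple distribution and Gaussian kernels, whose eigenvalues decay faster than exponentially. In regression, such decay gives nearly parametric rates for very smooth targets.

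We show that this expectation fails in the one-dimensional additive noise model, and we determine how much improvement is possible.

**Contributions.**

- **The exact rate exponent at a fixed distribution.** We prove matching upper and lower bounds for each individual density ratio with $\varrho>1$. They hold in $L^2$, and also in the RKHS norm when the source condition holds.
- **The meaning of the source condition.** In this model it forces $\eta$ to be the kernel's own Gaussian bump times an entire function of order below two. It excludes $\eta\equiv1$ and all exponential tilts.
- **Suboptimality and a remedy.** Changing only the input kernel restores a nearly parametric rate, without the source condition.
- **A barrier for all regularization parameters.** No choice of the parameter, however small and however selected, does essentially better than the best polynomial of degree $O(\log n)$.

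**Paper organization.** Section 2 describes the model and states the results. Section 3 compares them with earlier work. Section 4 gives the proofs.

## 2 Problem Setting and Main Results

We observe $n$ independent training pairs $(x_i,y_i)$ and, independently, $n$ independent test inputs $x_i'$. The test output density is $\eta$ times the training output density. Unless stated otherwise, expectations refer to the training law, and $\|f\|_2^2=\mathbb E|f(Y)|^2$.

**Assumption 1 (Bounded additive noise).** In both populations $X=Y+\xi$, with the same law of $\xi$ and with $\xi$ independent of $Y$. The training density of $Y$ is supported on $\mathcal Y=[-1,1]$. The density $p_\xi$ of $\xi$ is supported on $[-w,w]$, where $w>0$. Both densities are bounded above and away from zero on their supports. The ratio $\eta$ is continuous and strictly positive.

This assumption is in force throughout. The densities are unknown and need not be smooth. Put $\mathcal X=[-1-w,1+w]$. Both input densities are then comparable to the distance from $\partial\mathcal X$.

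### 2.1 The Estimation Method

Except in Theorem 2, the kernels are Gaussian with fixed bandwidths:
$$K_x(x')=e^{-(x-x')^2/2\sigma_{\mathcal X}^2},\qquad L_y(y')=e^{-(y-y')^2/2\sigma^2}.$$
Their RKHSs are $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$, and $\|\cdot\|$ denotes either RKHS norm. Define
$$Uh=\mathbb E[h(Y)K_X],\qquad \widehat Uh=\frac1n\sum_i h(y_i)K_{x_i},\qquad \widehat u=\frac1n\sum_iK_{x_i'}.$$
The first formula makes sense for every $h\in L^2$, and $\widehat u$ has mean $U\eta$. Adjoints are taken between the RKHSs. Put $T=U^*U$, $\widehat T=\widehat U^*\widehat U$ and $\widehat S=\widehat U\widehat U^*$. All three have norm at most one.

**Definition 1 (Filter functions).** A filter is a family $g_\mu:[0,1]\to[0,\infty)$, $\mu>0$, with the following property. Writing $r_\mu(t)=1-tg_\mu(t)$, there are constants $E,F$ such that
$$t^sg_\mu(t)\le E\mu^{s-1},\qquad t^s|r_\mu(t)|\le F\mu^s\qquad(0\le s,t\le1).$$

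This covers every filter allowed by Liu and Guo, including ridge regression, gradient flow and spectral cutoff. Their estimator is
$$\widehat\eta_\mu=B_\mu\widehat u,\qquad B_\mu=g_\mu(\widehat T)\widehat U^*=\widehat U^*g_\mu(\widehat S).$$

### 2.2 Main Results

Let $G(y)=e^{-y^2/2\sigma^2}$. If $\eta/G$ extends to an entire function, let
$$\varrho=\limsup_{R\to\infty}\frac{\log\log\max_{|\zeta|=R}|(\eta/G)(\zeta)|}{\log R}$$
be its order, which is zero for constants. Otherwise put $\varrho=\infty$.

Let $\mathcal P_m$ be the polynomials of degree below $m$. Let $\Pi_m$ be the $L^2$ projection onto $V_m=G\mathcal P_m$, and put $e_m=\|\eta-\Pi_m\eta\|_2$. A classical theorem (Lemma 5) gives
$$\liminf_{m\to\infty}\frac{\log(1/e_m)}{m\log m}=\frac1\varrho. \tag{1}$$

We first relate $\varrho$ to the source condition $\eta\in\operatorname{Ran}T^\iota$ of Liu and Guo.

**Proposition 1.** *Let $\varrho\in(1,\infty]$ and $\iota_\star=\frac1{2\varrho}-\frac14$. The source condition with exponent $\iota>0$ holds if $\iota<\iota_\star$ and fails if $\iota>\iota_\star$.*

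Put $\tau_n=e^{-(\log n)^2}$. A *grid* is a sequence of deterministic sets $\Lambda_n\subset(0,\infty)$ with $|\Lambda_n\cap[\tau_n,1]|\le n^{o(1)}$. Examples are a single arbitrary value $\mu_n$ and the whole set $\{2^j:j\in\mathbb Z\}$.

**Theorem 1 (Exact rate exponent).** *Let $\varrho\in(1,\infty]$. Fix any filter and any $\epsilon>0$.*

1. *If $\varrho<\infty$ and $\mu=n^{-2\varrho/(2+\varrho)}$, then with probability tending to one,*
$$\|\widehat\eta_\mu-\eta\|_2\le n^{-\frac1{2+\varrho}+\epsilon}.$$
2. *There is an infinite set of sample sizes, depending only on $(e_m)$, along which the following holds. For every grid, with probability tending to one,*
$$\inf_{\mu\in\Lambda_n}\|\widehat\eta_\mu-\eta\|_2\ge n^{-\frac1{2+\varrho}-\epsilon}.$$
*If (1) is a limit, this set can be taken to be all of $\mathbb N$.*
3. *If $1<\varrho<2$, both statements also hold in the RKHS norm, with $\frac1{2+\varrho}$ replaced by $\frac{\iota_\star}{2\iota_\star+1}$.*

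The next theorem shows that the $L^2$ lower bound is a property of the method and not of the statistical problem.

**Theorem 2 (Laplace input kernel).** *Replace the input kernel by $e^{-|x-x'|/\sigma_{\mathcal X}}$. Let $\varrho<\infty$ and $\mu=n^{-\theta}$, with any fixed $\theta\ge\max\{1,\varrho/2\}$. For every filter and every $\epsilon>0$, with probability tending to one,*
$$\|\widehat\eta_\mu-\eta\|_2\le n^{-1/2+\epsilon}.$$

The table gives some examples, with each ratio written up to normalization.

| $\eta(y)$ | $\varrho$ | Source condition (Gaussian kernels) | Exact $L^2$ exponent, Gaussian input kernel | Exponent attained, Laplace input kernel |
|---|---|---|---|---|
| $G(y)\times$ (order $3/2$) | $3/2$ | holds for $\iota<1/12$ | $2/7$ | $1/2$ |
| $1$ or $e^{ay}$ | $2$ | fails | $1/4$ | $1/2$ |
| $e^{-y^4}$ | $4$ | fails | $1/6$ | $1/2$ |
| $1/(1+y^2)$ | $\infty$ | fails | $0$ | not covered |

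For $\eta\propto e^{ay}$ the lower bound holds along all sample sizes. Indeed, after a reflection the Taylor coefficients of $\eta/G$ are nonnegative, and that of $y^{2j}$ is at least $C^{-j}/j!$. Monomials have nonnegative Legendre coefficients, so $e_m\ge C^{-m}m^{-m/2}$ for all $m$.

The last theorem needs no grid and no condition on $\varrho$.

**Theorem 3 (Logarithmic barrier).** *For every filter there are $M,c>0$ such that, with probability tending to one,*
$$\inf_{0<\mu\le \exp(-M\log n\log\log n)}\|\widehat\eta_\mu-\eta\|_2\ge c$$
*and*
$$\inf_{\mu>0}\|\widehat\eta_\mu-\eta\|_2\ge\min_{\deg\pi\le M\log n}\|\eta-\pi\|_2-\frac1n .$$

For example, if $\eta\propto1+|y|$, every tuning rule has error at least a constant times $(\log n)^{-3/2}$. This includes rules that know $\eta$.

## 3 Related Work and Discussions

### 3.1 Density Ratio Estimation under Continuous Target Shift

Zhang et al. (2013) applied kernel mean matching to target shift. Kim et al. (2024) proved consistency of a regularized estimator based on an integral equation. Azizzadenesheli (2022) gave RKHS bounds that assume a bounded inverse of the operator. Liu, Wang and Han (2026) studied sieve moment matching with uniformly well-conditioned moment matrices. Gogolashvili (2026) treated weighted regression with given weights.

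The closest work is Liu and Guo (2026), whose estimator we use unchanged. Similar estimators arise for conditional moment restrictions, and Olivas-Martinez and Rotnitzky (2025) compare their source conditions. Meunier et al. (2024) prove minimax rates for a different, two-stage kernel estimator. We know of no earlier published lower bound for the present estimator at a fixed distribution.

### 3.2 Gaussian Kernels and Deconvolution

Gaussian RKHS balls are known to approximate finitely smooth functions only logarithmically in their radius (Smale and Zhou, 2003; see also Belkin, 2018). This explains slow rates when $\mu$ is polynomially small. It does not exclude exponentially small $\mu$, with which fixed-bandwidth Gaussian regression attains polynomial Sobolev rates (Lin and Reimherr, 2024). Theorem 3 closes that route for the present estimator.

Vashistha, Sarkar and Farahi (2026) give deconvolution upper bounds that deteriorate with the smoothness of the kernel. Zeros of the noise characteristic function are a familiar difficulty in deconvolution. For known noise laws such as the uniform, they do not prevent polynomial rates (Belomestny and Goldenshluger, 2021).

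### 3.3 Discussions on the Results

The exponent $\iota/(2\iota+1)$ in Theorem 1(3) exceeds the exponent $\iota/(2\iota+2)$ of Liu and Guo. It is the classical exponent for *adversarial* errors of size $n^{-1/2}$ (Engl, Hanke and Neubauer, 1996), so attaining it is not surprising. What is new is that ordinary sampling error, at one fixed and simple distribution, is as harmful as adversarial error.

The intuition is as follows. If the characteristic function of $\xi$ vanishes at $z\in\mathbb C$, then convolving $p_\xi$ with $e^{-izy}\mathbf 1_{y>0}$ gives a compactly supported function. Some fluctuations of the test inputs therefore look like labels far outside $\mathcal Y$. With a Gaussian input kernel, large oscillating weights inside $\mathcal Y$ can imitate such labels, and the estimator uses these weights. Proposition 6 makes this precise. Its proof also works with $U$ in place of $\widehat U$, so the effect does not come from estimating the operator.

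The results have several limits.

- The bandwidths are fixed, and Theorem 1 does not cover $\varrho\le1$.
- The exponents are asymptotic. The proofs discard factors such as $\exp(C\log n/\log\log n)$.
- The lower bounds concern $\widehat\eta_\mu$ before its positive part is taken. We prove no lower bound for the subsequent regression step.

## 4 Proofs of Main Results

Constants $C,c>0$ may depend on the distributions, the kernels and $E,F$, and may change from line to line. The sample size is always sufficiently large. The auxiliary lemmas are collected in Section 4.4.

For a resolution $\delta\in(0,1]$, let $m(\delta)$ be the least $m\ge1$ with $m^{-m/2}\le\delta$. We write $a\lessapprox a'$ if $a\le C_\epsilon(n/\delta)^\epsilon a'$ for every $\epsilon>0$. Here $\delta$ is the smallest resolution in use, and $n=1$ in statements that involve no data. For $m=m(\delta)$,
$$C^m\lessapprox1,\qquad m^{m/2}\lessapprox\delta^{-1}.$$

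Put $\Delta=\widehat U-U$ and $(Av)(y)=\mathbb Ev(y+\xi)$, so that $\langle Uf,v\rangle=\langle f,Av\rangle_2$. As an average of translations, $A$ is a contraction of the Gaussian RKHS on $\mathbb R$. Lemma 2(a) therefore gives
$$\|Uf\|\lessapprox\delta\|f\|_2\qquad\text{if } f\perp V_{m(\delta)}\text{ in }L^2. \tag{2}$$

Let $\gamma$ be the spectral measure of the input kernel. Put $\varphi(\omega)=\mathbb Ee^{i\omega\xi}$, $d\nu=|\varphi|^2d\gamma$ and $\mathcal Ff(\omega)=\mathbb E[f(Y)e^{i\omega Y}]$. Then
$$\|Uf\|^2=\int|\mathcal Ff|^2\,d\nu. \tag{3}$$

### 4.1 Proof of Theorem 1

The upper bound rests on the decomposition
$$\widehat\eta_\mu-\eta=B_\mu(\widehat u-\widehat U\eta_\delta)-r_\mu(\widehat T)\eta_\delta+(\eta_\delta-\eta),\qquad \eta_\delta=\Pi_{m(\delta)}\eta. \tag{4}$$
For the lower bound, Proposition 5 treats large $\mu$, and Propositions 6 and 7 treat intermediate $\mu$. The smallest values are covered by Theorem 3, which is proved independently.

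**Proposition 2.** *For either input kernel, with probability tending to one,*
$$\|\Delta h\|\le n^{-1/2}(\log n)^2\|h\|_2+\tau_n\|h\|\quad\text{for all }h\in\mathcal H_{\mathcal Y}, \tag{5}$$
$$\|\widehat u-U\eta\|\le n^{-1/2}\log n. \tag{6}$$

*Proof.* Let $m=\lceil(\log n)^2\rceil$, and let $(\phi_j)$ be an $L^2$-orthonormal basis of $V_m$. The sum $\sum_j\|\Delta\phi_j\|^2$ has mean at most $m/n$. It is therefore at most $(\log n)^4/n$ with probability tending to one.

By Lemma 2(a), $h=h_1+h_2$ with $h_1\in V_m$ and $\|h_2\|_\infty\le\tau_n\|h\|/3$. Since $\|\Delta h_2\|\le2\|h_2\|_\infty$, (5) follows. Bound (6) is Chebyshev's inequality. ∎

**Proposition 3.** *Assume (5), fix $\kappa>0$, and let $n^{-1/2+\kappa}\le\delta\le1$. For all $h\in\mathcal H_{\mathcal Y}$,*
$$\|h\|_2\lessapprox\delta^{-1}\|\widehat Uh\|+\delta\|h\|. \tag{7}$$
*If $\|v\|\le1$ and $\|\widehat U^*v\|\le\delta^2$, then*
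$$\|Av\|_2\lessapprox\delta,\qquad|\langle v,\widehat Uh\rangle|\lessapprox\delta\|h\|_2+\tau_n\|h\|. \tag{8}$$
*With $U$ in place of $\widehat U$ and $0$ in place of $\tau_n$, these bounds hold for all $\delta\in(0,1]$. For the Laplace input kernel, and $\delta$ any fixed negative power of $n$,*
$$\|h\|_2\lessapprox\|\widehat Uh\|+\delta\|h\|. \tag{9}$$

*Proof.* Let $f=G\pi\in V_m$ and $a_j=\mathbb E[f(Y)Y^j]$. Since $\|f\|_2^2\le\mathbb E[f(Y)\pi(Y)]$, Lemma 1(a) gives $\|f\|_2\le C^m\max_{j<m}|a_j|$.

Take $R=\sqrt m$ for the Gaussian input kernel. For the Laplace kernel take $R=c_1m$, with $c_1$ small. In both cases $\nu$ has density at least $C^{-m}$ on the set $\Omega_R$ of Lemma 3. On $[-R,R]$, the polynomial $\sum_{j<2m}a_j(i\omega)^j/j!$ differs from $\mathcal Ff$ by at most $\|f\|_2R^{2m}/(2m)!$. Rescaling Lemma 1(a) and using (3), we get
$$\max_{j<2m}\frac{|a_j|R^j}{j!}\le C^m\big(\|Uf\|+(R/m)^{2m}\|f\|_2\big).$$
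For $j<m$ we have $j!R^{-j}\le(m/R)^m$. Hence
$$\|f\|_2\le(Cm/R)^m\|Uf\|+(CR/m)^m\|f\|_2,$$
with $C$ independent of $c_1$. The last term can be absorbed for large $m$, and small $m$ are covered because the spaces $V_m$ are nested. Thus on $V_{m(\delta)}$ we have $\|f\|_2\lessapprox\delta^{-1}\|Uf\|$ in the Gaussian case and $\|f\|_2\lessapprox\|Uf\|$ in the Laplace case.

Apply this to $f=\Pi_{m(\delta)}h$. Lemma 2(a) gives $\|h-f\|_2\lessapprox\delta\|h\|$. In the Gaussian case, (2) gives $\|U(h-f)\|\lessapprox\delta^2\|h\|$. In the Laplace case, $\|U(h-f)\|\le\|h-f\|_2$. This proves (7) and (9) for $U$. To pass to $\widehat U$, use (5) and absorb the term in $\|h\|_2$.

For (8), put $f=\Pi_{m(\delta)}Av$. By Lemma 2(b) and (5),
$$\|f\|_2^2=\langle v,Uf\rangle\le\delta^2\|f\|+\|\Delta f\|\lessapprox\delta\|f\|_2 .$$
Lemma 2(a) gives $\|Av-f\|_2\lessapprox\delta$, so the first bound follows. The second follows from $\langle v,\widehat Uh\rangle=\langle Av,h\rangle_2+\langle v,\Delta h\rangle$. The version for $U$ is the same argument with $\Delta=0$. ∎

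**Proposition 4.** *Let $0\le b<2$ and $b\le2/\varrho$. Then for all $h\in\mathcal H_{\mathcal Y}$,*
$$\|\eta-\eta_\delta\|_2\lessapprox\delta^b,\qquad|\langle\eta_\delta,h\rangle|\lessapprox\delta^{b-2}\|h\|_2+\delta^{b-1}\|h\|. \tag{10}$$
*Moreover, $\|\eta_\delta\|\lessapprox\delta^{b-1}$ if $b\le1$, and $\|\eta-\eta_\delta\|\lessapprox\delta^{b-1}$ if $b>1$.*

*Proof.* For $b=0$, use Lemma 2(b). For $b>0$, write $\eta/G=\sum_jc_jy^j$. Cauchy's estimates give $|c_j|\le C_\epsilon j^{-j(b/2-\epsilon)}$ for every $\epsilon>0$.

Let $m=m(\delta)$ and $\tilde\eta=G\sum_{j<m}c_jy^j$. Then $\|\eta-\tilde\eta\|_\infty\lessapprox\delta^b$. This gives the first bound in (10). By Lemma 2(b), it also gives $\|\eta_\delta-\tilde\eta\|\lessapprox\delta^{b-1}$.

If $h=G\sum_jh_jy^j$, Lemmas 1(a) and 2(a) give $\max_{j<m}|h_j|\lessapprox\|h\|_2+\delta\|h\|$. Also
$$\langle\tilde\eta,h\rangle=\sum_{j<m}\sigma^{2j}j!\,c_jh_j,\qquad \max_{j<m}j!\,|c_j|\lessapprox\delta^{b-2}.$$
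This proves the second bound. For the last two claims, sum $\sigma^{2j}j!\,c_j^2$ over $j<m$ and over $j\ge m$, respectively. ∎

For the rest of this subsection, put $b=2/\varrho\in[0,2)$ and $\delta_*=n^{-1/(2+2b)}$. Then $n^{-1/2}=\delta_*^{1+b}$ and $\delta_*^b=n^{-1/(2+\varrho)}$. By (2), (5), (6) and (10),
$$\|\widehat u-\widehat U\eta_\delta\|\lessapprox\delta^{1+b}\qquad(\delta_*\le\delta\le1). \tag{11}$$

We also need a test vector at resolution $\delta$. With $m=m(\delta)$, let $f_\delta=(\eta-\eta_\delta)/e_m$ and $\chi_\delta=\mathbb E[f_\delta(Y)L_Y]$. Then $\langle h,\chi_\delta\rangle=\langle h,f_\delta\rangle_2$ for $h\in\mathcal H_{\mathcal Y}$. Since $f_\delta$ is a unit vector orthogonal to $V_m$, Lemma 2(a) and 2(c) give
$$\langle\eta,f_\delta\rangle_2=e_m,\qquad\|\chi_\delta\|\lessapprox\delta,\qquad\|\chi_\delta\|_2\lessapprox\delta^2. \tag{12}$$

**Proposition 5.** *Assume (5) and (6). Let $0<\kappa<1/12$ and $\delta=n^\kappa\delta_*$. Uniformly over $\mu\ge\delta^4$,*
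$$|\langle\widehat\eta_\mu,f_{\delta_*}\rangle_2|\lessapprox n^{-\kappa(2-b)}\delta_*^b .$$

*Proof.* Put $\delta_i=\min\{1,2^i\delta\}$, stopping once the value $1$ is reached. Let $Q_0$ be the spectral projection of $\widehat S$ on $[0,\delta^4]$. For $i\ge1$, let $Q_i$ be the projection on $(\delta_{i-1}^4,\delta_i^4]$.

For a unit vector $v\in\operatorname{Ran}Q_i$, the function $h=\widehat U^*v$ satisfies $\|h\|\le\delta_i^2$ and $\|\widehat Uh\|\le\delta_i^4$. By (7), $\|h\|_2\lessapprox\delta_i^3$. By (10), $|\langle\widehat U\eta_{\delta_i},v\rangle|\lessapprox\delta_i^{1+b}$. Together with (11), this yields $\|Q_i\widehat u\|\lessapprox\delta_i^{1+b}$.

On the $i$th band, $g_\mu\le16E\delta_i^{-4}$. Hence $q_i=g_\mu(\widehat S)Q_i\widehat u$ satisfies $\|q_i\|\lessapprox\delta_i^{b-3}$ and $\|\widehat U^*q_i\|\le\delta_i^2\|q_i\|$. Since $\widehat\eta_\mu=\sum_i\widehat U^*q_i$, bounds (8) and (12) give
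$$|\langle\widehat\eta_\mu,\chi_{\delta_*}\rangle|\lessapprox\sum_i\delta_i^{b-2}\delta_*^2\lessapprox\delta^{b-2}\delta_*^2=n^{-\kappa(2-b)}\delta_*^b.\qquad∎$$

We now construct a fluctuation that the estimator amplifies. Fix a zero $z\ne0$ of $\varphi$ (Lemma 3). The function $\psi_0(x)=\int_{-\infty}^xe^{iz(t-x)}p_\xi(t)\,dt$ vanishes outside $[-w,w]$. Its derivative $\psi=p_\xi-iz\psi_0$ is bounded, has integral zero, and satisfies
$$\int\psi(x)e^{i\omega x}dx=\frac{\omega}{\omega-z}\,\varphi(\omega).$$
Put $\Psi=\int\psi(x)K_x\,dx$, and extend all operators complex-linearly. The next proof adapts the positivity argument familiar from orthogonal polynomials of the second kind.

**Proposition 6.** *Assume (5). Let $0<\kappa<1/12$ and $n^{-1/2+\kappa}\le\delta\le n^{-\kappa}$. For all $\mu\in[\tau_n,\delta^4]$,*
$$\|B_\mu\Psi\|_2\ge\delta^{-1+\kappa},\qquad\|B_\mu\Psi\|\ge\delta^{-2+4\kappa}.$$

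*Proof.* Put $h=B_\mu\Psi$, and suppose that $\|h\|_2<\delta^{-1+\kappa}$. Let $k=m(\delta^{1-\kappa/2})$. For large $n$ we have $k+1<m(\delta)$.

*Step 1: the residual has small derivatives.* The vector $v_1=\Psi-\widehat Uh=r_\mu(\widehat S)\Psi$ satisfies $\|v_1\|\le C$ and $\|\widehat U^*v_1\|\le C\delta^2$. By (8), $\|Av_1\|_2\lessapprox\delta$. Apply Lemmas 2(a) and 1(a) to the Taylor polynomial of $Av_1$ in $\mathcal P_{m(\delta)}$. This gives
$$|(Av_1)^{(j)}(0)|\lessapprox j!\,\delta\qquad(j<m(\delta)).$$

Since $\|h\|\le C\tau_n^{-1/2}$, (5) gives $\|\Delta h\|\lessapprox\delta^\kappa$. By Lemma 2(a), $|(A\Delta h)^{(j)}(0)|\le C^jj^{j/2}\|\Delta h\|$. For $j\le k+1$ we have $j!\lessapprox k^{j/2}\delta^{-1+\kappa/2}$. Therefore $v=\Psi-Uh=v_1+\Delta h$ satisfies
$$|(Av)^{(j)}(0)|\lessapprox k^{j/2}\delta^{\kappa/2}\qquad(j\le k+1). \tag{13}$$

*Step 2: passage to polynomials.* The spectral representation of the kernel gives
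$$(Av)(y)=\int\Big(\frac\omega{\omega-z}-\mathcal Fh(\omega)\Big)e^{-i\omega y}\,d\nu(\omega).$$
This remains valid for real $z$, because $\varphi(z)=0$. Let $P\in\mathcal P_k$ be the Taylor polynomial of $\mathcal Fh$. Since $\|\omega^j\|_{L^2(\nu)}\le C^jj^{j/2}$,
$$\|\mathcal Fh-P\|_{L^2(\nu)}\le\|h\|_2\,\frac{\|\omega^k\|_{L^2(\nu)}}{k!}\lessapprox\delta^{\kappa/2}.$$
Define $Q(\omega)=\omega-(\omega-z)P(\omega)=\sum_{j\le k}d_j\omega^j$. By (13) and Cauchy–Schwarz,
$$\Big|\int\omega^j\frac{Q(\omega)}{\omega-z}\,d\nu\Big|\lessapprox k^{j/2}\delta^{\kappa/2}\qquad(j\le k+1). \tag{14}$$

*Step 3: positivity.* Put $N=\max_j|d_j|k^{j/2}$. On the real line, $(\omega-z)\overline{Q(\omega)}$ is a polynomial of degree at most $k+1$. Its $j$th coefficient has modulus at most $(\sqrt k+|z|)Nk^{-j/2}$. Combining the bounds (14) with these coefficients gives
$$\int|Q|^2d\nu\lessapprox N\delta^{\kappa/2}.$$

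On the other hand, Lemma 3 with $R=\sqrt k$ and Lemma 1(a) give $N^2\le C^k\int|Q|^2d\nu$. Hence $N\lessapprox\delta^{\kappa/2}$, and so $N\to0$. But
$$0<|z|=|Q(z)|\le N\sum_j(|z|/\sqrt k)^j\le2N,$$
which is a contradiction. This proves the first bound.

For the second, note that $\|\widehat Uh\|\le C$, and apply (7) at resolution $\delta^{1-2\kappa}$. This gives $\delta^{-1+\kappa}\lessapprox\delta^{-1+2\kappa}+\delta^{1-2\kappa}\|h\|$, and the claim follows. ∎

**Proposition 7.** *Under the hypotheses of Proposition 6, condition on the training sample. For each $\mu\in[\tau_n,\delta^4]$,*
$$\mathbb P\big(\|\widehat\eta_\mu-\eta\|_2\le n^{-1/2-\kappa}\|B_\mu\Psi\|_2\big)\lessapprox n^{-\kappa}.$$
*If $\eta\in\mathcal H_{\mathcal Y}$, the same holds with the RKHS norm on both sides.*

*Proof.* Choose a real unit vector $f$ with $|\langle B_\mu\Psi,f\rangle_2|\ge\|B_\mu\Psi\|_2/2$, and put $\Phi(x)=\langle B_\mu K_x,f\rangle_2$. Then
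$$\langle\widehat\eta_\mu,f\rangle_2=\frac1n\sum_i\Phi(x_i'),\qquad\int\psi\,\Phi=\langle B_\mu\Psi,f\rangle_2 .$$
Since $\int\psi=0$, the oscillation $D=\max_{\mathcal X}\Phi-\min_{\mathcal X}\Phi$ is at least $c\|B_\mu\Psi\|_2$, which exceeds one.

The function $\Phi$ lies in $\mathcal H_{\mathcal X}$ and has norm at most $E\tau_n^{-1/2}$. By Lemma 2(a), it is uniformly within $1/n$ of a polynomial of degree at most $(\log n)^2$. By Lemma 1(b), $\Phi$ stays within $D/4$ of its maximum on an interval of length $c(\log n)^{-4}$. The same holds for its minimum. Each of these intervals has test probability at least $c(\log n)^{-8}$, so $\Phi(x_1')$ has standard deviation at least $cD(\log n)^{-4}$.

By the Berry–Esseen theorem, the average of the $\Phi(x_i')$ falls in any given interval of length $2t$ with probability at most
$$C(\log n)^4\big(t\sqrt n/D+n^{-1/2}\big).$$
Centre the interval at $\langle\eta,f\rangle_2$ and take $t=n^{-1/2-\kappa}\|B_\mu\Psi\|_2$. The argument with the RKHS inner product is identical. ∎

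**Proof of Theorem 1.** *Upper bounds.* Here $b>0$. Take $\delta=\delta_*$, so that $\mu=\delta^4$ and Proposition 3 applies. By (11), the first term $h$ in (4) satisfies
$$\|h\|\lessapprox\delta^{b-1},\qquad\|\widehat Uh\|\lessapprox\delta^{b+1}. \tag{15}$$

For the second term, take $s\in\{0,\frac12\}$ and a unit vector $f\in\mathcal H_{\mathcal Y}$. The function $f'=\widehat T^sr_\mu(\widehat T)f$ satisfies $\|f'\|\le F\delta^{4s}$ and $\|\widehat Uf'\|\le F\delta^{4s+2}$. By (7) and (10), $|\langle\eta_\delta,f'\rangle|\lessapprox\delta^{4s+b-1}$. Taking the supremum over $f$ shows that $h=r_\mu(\widehat T)\eta_\delta$ also satisfies (15).

Now (7) and Proposition 4 give $\|\widehat\eta_\mu-\eta\|_2\lessapprox\delta_*^b$. For $b>1$, (15) and Proposition 4 give $\|\widehat\eta_\mu-\eta\|\lessapprox\delta_*^{b-1}$. The latter equals $n^{-\iota_\star/(2\iota_\star+1)}$, because $\iota_\star=(b-1)/4$.

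*Lower bounds.* As $n$ varies, $m(\delta_*)$ takes every large integer value. Keep those $n$ for which it lies in a fixed subsequence realizing (1). For these $n$,
$$e_{m(\delta_*)}\ge n^{-o(1)}\delta_*^b .$$
Fix $\kappa\in(0,1/12)$ and put $\delta=n^\kappa\delta_*$. With probability tending to one, the following three statements hold together.

- For all $\mu\ge\delta^4$, Proposition 5 and (12) give $\langle\eta-\widehat\eta_\mu,f_{\delta_*}\rangle_2\ge n^{-o(1)}\delta_*^b$. This bounds the $L^2$ error from below. If $b>1$, dividing by $\|\chi_{\delta_*}\|$ shows that the RKHS error is at least $n^{-o(1)}\delta_*^{b-1}$.
- For all $\mu\in\Lambda_n\cap[\tau_n,\delta^4]$, Propositions 6 and 7 and a union bound show that the $L^2$ error is at least $n^{-3\kappa}\delta_*^b$. If $b>1$, the RKHS error is at least $n^{-5\kappa}\delta_*^{b-1}$.
- For all $\mu<\tau_n$, Theorem 3 bounds the $L^2$ error below by a constant. The RKHS norm dominates the $L^2$ norm.

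Taking $5\kappa<\epsilon$ completes the proof. ∎

### 4.2 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Put $\delta=\sqrt\mu$ and $b=\min\{1,2/\varrho\}$, so that $\delta^b\le n^{-1/2}$. By Propositions 2 and 4, each of the quantities
$$\|\eta-\eta_\delta\|_2,\qquad\delta\|\eta_\delta\|,\qquad\|\widehat u-\widehat U\eta_\delta\|$$
is $\lessapprox n^{-1/2}$. By (4) and Definition 1, $h=\widehat\eta_\mu-\eta_\delta$ satisfies
$$\|\widehat Uh\|+\delta\|h\|\le2E\|\widehat u-\widehat U\eta_\delta\|+2F\delta\|\eta_\delta\|\lessapprox n^{-1/2}.$$
Now apply (9). ∎

**Proof of Proposition 1.** We use Proposition 3 for $U$, and put $b=2/\varrho$.

Suppose $b>1$. A unit vector $h$ in the spectral subspace $\{T\le\delta^4\}$ has $\|h\|_2\lessapprox\delta$. Proposition 4 then gives $|\langle\eta,h\rangle|\lessapprox\delta^{b-1}$. Thus
$$\|\mathbf 1_{\{T\le t\}}\eta\|\le C_\epsilon t^{\iota_\star-\epsilon}$$
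for every $\epsilon>0$. Summing over dyadic bands proves the source condition for $\iota<\iota_\star$.

Conversely, let $\eta\in\operatorname{Ran}T^\iota$ with $0<\iota\le1/4$. Split $\eta$ over the spectral bands of $T$, with the endpoints used in Proposition 5. By (12), the lowest band contributes $\lessapprox\delta^{4\iota+1}$ to $\langle\eta,\chi_\delta\rangle$.

For $i\ge1$, the $i$th component equals $U^*q_i$, where $\|q_i\|\le C\delta_i^{4\iota-2}$ and $\|U^*q_i\|\le\delta_i^2\|q_i\|$. By (8) and (12), it contributes $\lessapprox\delta_i^{4\iota-1}\delta^2\le\delta^{4\iota+1}$.

Hence $e_{m(\delta)}\lessapprox\delta^{4\iota+1}$, and (1) gives $\iota\le\iota_\star$. Exponents above $1/4$ are also excluded, because the ranges are nested and $\iota_\star<1/4$. ∎

### 4.3 Proof of Theorem 3

We show that very small $\mu$ forces the estimator to match many sample moments, and that matching them forces a large error.

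**Proposition 8.** *With probability tending to one, for all integers $m\in[\log n,n^{1/3}]$ and all $v\in\mathcal H_{\mathcal X}$,*
$$\|v\|_\infty\le C^m\big(m^m\|\widehat U^*v\|+m^{-m/2}\|v\|\big).$$

*Proof.* For $\pi\in\mathcal P_m$, define
$$D(\pi)=\sup\Big\{\Big|\sum_i\pi(x_i)h(y_i)\Big|:h\in V_{2m},\ \|h\|_\infty\le1\Big\}.$$
It suffices to prove $\|\pi\|_\infty\le C^mD(\pi)$ on $\mathcal P_m$. Indeed, let $\pi$ be the Taylor polynomial of $v$. Lemma 2(b) gives
$$D(\pi)\le nC^mm^m\|\widehat U^*v\|+n\|v-\pi\|_\infty .$$
The claim then follows from Lemma 2(a) and $n\le e^m$.

Put $s=\min\{1,w\}/2$. On $[-s,s]^2$, the density of $(X,Y)$ is bounded above and below. Divide this square into $4m$ equal columns (in $x$) and $4m$ equal rows (in $y$). Except with probability $16m^2e^{-cn/m^2}$, every cell contains a training point. Condition on all labels and cell memberships, and suppose that every cell is occupied.

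Take $2m$ nodes, one from every second subinterval of $[-s,s]$. They satisfy $|t_i-t_j|\ge c|i-j|/m$. Their Lagrange basis polynomials are therefore bounded by $C^m$ on $\mathcal X$.

Fix $\pi$ with $\|\pi\|_\infty=1$. If $|\pi|\ge1/2$ throughout $\mathcal X$, the choice $h=G$ gives $D(\pi)\ge cn$. Otherwise $\|\pi'\|_\infty\ge c$. In that case there is a column on which $|\pi'|\ge C^{-m}$ everywhere. If there were none, Lagrange interpolation of $\pi'$ would contradict $\|\pi'\|_\infty\ge c$.

In this column, select one training point from every second row, and condition also on all other inputs. The $2m$ selected values $\pi(x_i)$ are independent, with densities at most $C^m$. Interpolation at the selected labels gives $h_i\in V_{2m}$ with $\|h_i\|_\infty\le C^m$ such that
$$\sum_j\pi(x_j)h_i(y_j)=\pi(x_i)+\text{a constant}.$$
In both cases, therefore, $\mathbb P(D(\pi)\le t)\le(C^mt)^{2m}$ for $t\le1$.

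The seminorm $D$ is $n$-Lipschitz, and the unit sphere of $\mathcal P_m$ has a $t/(2n)$-net with at most $(5n/t)^m$ points. Hence $D\ge t/2$ on the whole sphere, except with probability $(5ntC^{2m})^m$. For $t=C_1^{-m}$ with $C_1$ large, this probability is at most $2^{-m}$. Summing over $m$ completes the proof. ∎

**Proposition 9.** *With probability tending to one, the following holds for all integers $k\in[\log n,n^{0.3}]$ and all $\mu\le k^{-24k}$. If $\|\widehat\eta_\mu-\eta\|_2\le1$, then*
$$\Big|\frac1n\sum_i\widehat\eta_\mu(y_i)p(x_i)-\frac1n\sum_ip(x_i')\Big|\le k^{-k/2}\|p\|_\infty\qquad\text{for all }p\in\mathcal P_k. \tag{16}$$
*Moreover, $\|\widehat\eta_\mu\|_\infty\le Cn$.*

*Proof.* With probability tending to one, the labels are $n^{-3}$-separated. The function $\widehat\eta_\mu$ lies in the span of the $L_{y_i}$, so it has the least norm among all interpolants of its values at the labels. Comparison with the Lagrange interpolant in $V_n$ gives $\|\widehat\eta_\mu\|\le n^{4n}\|\widehat\eta_\mu\|_\infty$.

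By Lemma 2(a), $\widehat\eta_\mu$ is then uniformly within $n^{-2}\|\widehat\eta_\mu\|_\infty$ of $\mathcal P_{9n}$. Lemma 1(b) gives $\|\widehat\eta_\mu\|_\infty\le Cn\|\widehat\eta_\mu\|_2\le Cn$.

Let $\|p\|_\infty=1$. With $t=x^2/2\sigma_{\mathcal X}^2$, put
$$v(x)=p(x)e^{-t}\sum_{j<k}\frac{t^j}{j!}.$$
Then $\|v-p\|_\infty\le C^kk^{-k}$, and Lemma 2(b) gives $\|v\|\le k^{2k}$.

The vector $v'=r_\mu(\widehat S)v$ satisfies $\|v'\|\le Fk^{2k}$ and $\|\widehat U^*v'\|\le Fk^{-10k}$. Proposition 8 with $m=8k$ gives $\|v'\|_\infty\le C^kk^{-2k}$. Finally,
$$\langle v,\widehat u-\widehat U\widehat\eta_\mu\rangle=\langle v',\widehat u\rangle,$$
and the right side has modulus at most $\|v'\|_\infty$. Replacing $v$ by $p$ in the sample averages costs at most $nC^kk^{-k}$. This proves (16). ∎

**Proposition 10.** *There is $c_0>0$ such that, for all large $k$, some subspace $\mathcal N_k\subset\mathcal P_k$ of dimension $\lfloor c_0k\rfloor$ satisfies*
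$$\sup_{\mathcal Y}|Ap|\le e^{-c_0k}\sup_{\mathcal X}|p|\qquad(p\in\mathcal N_k).$$

*Proof.* Let $\sup_{\mathcal X}|p|=1$. Consider the ellipse with foci $\pm1$ whose semiaxes sum to $\Theta>1$. On it, Lemma 1(c) gives
$$|Ap|\le\Big(1+\frac{\Theta+1+2w}{1+w}\Big)^k .$$
Since $w>0$, we can fix $\Theta$ so large that this is at most $(\vartheta\Theta)^k$ with $\vartheta<1$. The $j$th Chebyshev coefficient of $Ap\in\mathcal P_k$ is then at most $2\vartheta^k\Theta^{k-j}$.

Require the coefficients with $j<k-\lfloor c_0k\rfloor$ to vanish. This leaves a space of dimension at least $\lfloor c_0k\rfloor$. On that space, $\sup_{\mathcal Y}|Ap|\le2k(\vartheta\Theta^{c_0})^k$. Choose $c_0$ small. ∎

**Proof of Theorem 3.** Let $k_0=\lceil M_0\log n\rceil$ with $M_0$ large. Consider $k=k_0,2k_0,4k_0,\dots,k_*$, where $k_*\in(n^{0.3}/2,n^{0.3}]$. We show that the error exceeds a constant for every $\mu\le k_0^{-24k_0}$. We may assume that the error is at most one, so that Proposition 9 applies.

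*Case 1: $(2k)^{-48k}\le\mu\le k^{-24k}$ for one of the values $k<k_*$.*

Let $p_1,\dots,p_J$ be a basis of $\mathcal N_k$ that is orthonormal for Lebesgue measure on $\mathcal X$. Every unit vector $p\in\mathcal N_k$ satisfies
$$\|p\|_\infty\le Ck,\qquad\sup_{\mathcal Y}|Ap|\le n^{-2},\qquad\mathbb E[p(X)^2\mid Y]\le C. \tag{17}$$
These bounds follow from Lemma 1(b), Proposition 10 and the boundedness of $p_\xi$, respectively.

By Lemma 1(b), the integral of $\sum_jp_j^2$ over the points within distance $d$ of $\partial\mathcal X$ is at most $Ck\sqrt d$. For a small fixed $d$, this is below $J/2$. Elsewhere the test density is bounded below, so $\sum_j\mathbb Ep_j(x_1')^2\ge ck$.

Put $\Xi_j=n^{-1/2}\sum_ip_j(x_i')$. By Lemma 4, $|\Xi|\ge c_2\sqrt k$ except with probability $C(1/k+k^3/n)$. The unit vector $p=\sum_j\Xi_jp_j/|\Xi|$ then satisfies
$$n^{-1/2}\sum_ip(x_i')\ge c_2\sqrt k. \tag{18}$$

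This $p$ depends only on the test sample, so we may condition on it. Apply Lemma 4 to the vector $p(X)(\ell_j(Y))_j$, where $(\ell_j)$ is an $L^2$-orthonormal basis of $\mathcal P_{50k}$. Its hypotheses follow from (17) and Lemma 1(b). Except with probability $C(1/k+k^3/n)$,
$$\Big|n^{-1/2}\sum_ip(x_i)\pi(y_i)\Big|\le C\sqrt k\,\|\pi\|_2\qquad\text{for all }\pi\in\mathcal P_{50k}. \tag{19}$$

Let $\pi_0$ be the $L^2$ projection of $\eta$ onto $\mathcal P_{50k}$. For this fixed polynomial, the left side of (19) has bounded second moment, by (17). It is therefore at most $c_2\sqrt k/2$, except with probability $C/k$.

Summed over the dyadic values of $k$, all these exceptional probabilities tend to zero. None of the events depends on $\mu$.

Since $\|\widehat\eta_\mu\|\le E(2k)^{24k}$, Lemma 2(a) provides $\pi_1\in\mathcal P_{50k}$ with $\|\widehat\eta_\mu-\pi_1\|_\infty\le k^{-k/2}$. Combining (16), (18) and (19) gives
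$$c_2\sqrt k\le C\sqrt k\,\|\pi_1-\pi_0\|_2+\tfrac12c_2\sqrt k+o(1).$$
Since $\|\pi_1-\pi_0\|_2\le\|\pi_1-\eta\|_2$, we conclude that $\|\widehat\eta_\mu-\eta\|_2\ge c$.

*Case 2: $\mu\le k^{-24k}$ with $k=k_*$.*

Put $a=1+w$ and $d=n^{-1/2}\log n$. With probability tending to one:

- the $2n$ inputs are $n^{-3}$-separated;
- at most $(\log n)^3$ of them lie in $[a-d,a]$;
- some test input $x_*$ lies in $[a-d/2,a]$.

Take the Chebyshev polynomial of degree $\lfloor k/2\rfloor$ for $[-a,a-d]$, normalized to be bounded by one there. Multiply it by $\prod_t(x-t)$, where $t$ ranges over the inputs in $[a-d,a]$ other than $x_*$. Call the result $p$.

Then $p\in\mathcal P_k$ and $\|p\|_\infty\le C^k$. At every input other than $x_*$, we have $|p|\le C^{(\log n)^3}$. In contrast,
$$|p(x_*)|\ge\tfrac12e^{ck\sqrt d}\,n^{-3(\log n)^3}\ge\exp(n^{0.04}).$$
Since $\|\widehat\eta_\mu\|_\infty\le Cn$, this contradicts (16). The error therefore exceeds one in this case.

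The two cases prove the first assertion. If $\mu\ge k_0^{-24k_0}$, then $\|\widehat\eta_\mu\|\le Ek_0^{12k_0}$. By Lemma 2(a), $\widehat\eta_\mu$ is then within $1/n$ of $\mathcal P_{26k_0}$. The distance from $\eta$ to this space tends to zero, so it is eventually below $c$. The second assertion follows. ∎

### 4.4 Auxiliary Lemmas

**Lemma 1** (classical polynomial inequalities; see Borwein and Erdélyi, 1995, and Szegő, 1975). *Let $\pi\in\mathcal P_m$.*

(a) *The following quantities agree up to factors $C^m$: the sum of the absolute values of the coefficients of $\pi$, its supremum on a fixed bounded interval, and its root mean square on any measurable $\Omega\subset[-1,1]$ with $|\Omega|\ge1$.*

(b) *On a fixed bounded interval, $\|\pi'\|_\infty\le Cm^2\|\pi\|_\infty$. If $\int\pi^2dx=1$ there, then $\pi(x)^2\le C\min\{m^2,m\,d(x)^{-1/2}\}$, where $d(x)$ is the distance to the nearer endpoint.*

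(c) *If $|\pi|\le1$ on $[-a,a]$, then $|\pi(\zeta)|\le(1+2|\zeta|/a)^m$ on $\mathbb C$. If $|\pi|\le1$ on the ellipse with foci $\pm1$ and semiaxis sum $\Theta$, its $j$th Chebyshev coefficient has modulus at most $2\Theta^{-j}$.*

**Lemma 2.** *Consider a Gaussian RKHS of fixed bandwidth $s$.*

(a) *If $\|f\|\le1$, the $j$th Taylor coefficients of $f$ and $f/G$ have modulus at most $C^jj^{-j/2}$. On a fixed bounded interval, the corresponding truncations in $\mathcal P_m$ and $V_m$ are within $C^mm^{-m/2}$ of $f$.*

(b) *For $\pi\in\mathcal P_m$, the function $f=e^{-x^2/2s^2}\pi$ satisfies $\|f\|\le C^mm^{m/2}\|f\|_2$.*

(c) *For $y\in\mathcal Y$, the function $L_y$ is within $C^mm^{-m}$ of $V_m$, uniformly on $\mathcal Y$.*

*Proof.* The functions $e^{-x^2/2s^2}x^j/(s^j\sqrt{j!})$ form an orthonormal basis of the RKHS, both on $\mathbb R$ and on any interval (Steinwart, Hush and Scovel, 2006). Hence $\|f\|\le1$ implies $|f(\zeta)|\le e^{C|\zeta|^2}$ on $\mathbb C$. Cauchy's estimate on the circle of radius $\sqrt j$ gives (a). The basis and Lemma 1(a) give (b). For (c), expand $L_y(t)/G(t)=G(y)e^{yt/\sigma^2}$ in $t$. ∎

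**Lemma 3.** *The function $\varphi$ has a zero $z\in\mathbb C\setminus\{0\}$. For every $R\ge1$ there is a set $\Omega_R\subset[-R,R]$, of measure at least $R$, on which $|\varphi|\ge e^{-CR}$.*

*Proof.* The function $\varphi$ is entire of exponential type, and $\varphi(0)=1$. If it had no zero, Hadamard's factorization would give $\varphi(\omega)=e^{ia\omega}$, and $\xi$ would be constant.

Also, $e^{iw\omega}\varphi(\omega)$ is bounded and holomorphic in the upper half-plane, and is not identically zero. Its logarithmic integral therefore converges (Koosis, 1988):
$$\int_{\mathbb R}\frac{\big|\log|\varphi(\omega)|\big|}{1+\omega^2}\,d\omega<\infty.$$
Thus $\int_{-R}^R\big|\log|\varphi|\big|\le CR^2$, and Markov's inequality gives the second claim. ∎

**Lemma 4.** *Let $k\le n^{0.3}$. Let $Z_1,\dots,Z_n$ be independent copies of a vector $Z$ of dimension at most $Ck$. Suppose that $\mathbb EZZ^\top\preceq CI$, $|Z|\le Ck^2$ and $|\mathbb EZ|\le n^{-2}$. For each fixed $c>0$,*
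$$\mathbb P\Big(\Big|\,\big|n^{-1/2}\textstyle\sum_iZ_i\big|^2-\mathbb E|Z|^2\Big|>ck\Big)\le C'\Big(\frac1k+\frac{k^3}n\Big).$$

*Proof.* Centring changes the normalized sum by at most $n^{-3/2}$, so we may assume $\mathbb EZ=0$. The squared norm then has mean $\mathbb E|Z|^2$. Its variance is at most
$$2\|\mathbb EZZ^\top\|_{\mathrm{HS}}^2+n^{-1}\mathbb E|Z|^4\le Ck+Ck^5/n.$$
Apply Chebyshev's inequality. ∎

**Lemma 5** (Varga, 1968). *Let $f$ be continuous on $[-1,1]$, and let $E_m$ be its uniform distance from $\mathcal P_m$. Then*
$$\limsup_m\frac{m\log m}{\log(1/E_m)}=\varrho<\infty$$
*if and only if $f$ is the restriction of an entire function of order $\varrho$.*

For $f=\eta/G$, Lemma 1(b) gives $c\,e_m\le E_m\le C\sum_{j\ge m}j\,e_j$. This yields (1).
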